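# The exact complexity of binary decision rules, and polynomial-size reformulations for constraints of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract** Binary decision rules express adaptive binary decisions as integer combinations of half-space indicators. Bertsimas and Georghiou proved that optimizing them over a polyhedral uncertainty set is NP-hard, even if integrality is relaxed, and gave an exact reformulation that can have exponential size. We determine the complexity of both problems. The integer problem is $\Sigma_2^p$-complete, already on the unit cube with one constraint linking the decisions. Its relaxation is coNP-complete, already with one decision. We then show that the integer problem is only NP-complete when the constraints have bounded width, meaning that their minimal covers have at most $s$ elements for a fixed $s$. This includes sparse constraints and cardinality constraints with a small upper bound. In this case, for every polytope and any $g$ basis functions, each robust constraint can be replaced exactly by $O(g^s)$ scenarios, with $O(g^2)$ further scenarios enforcing binary values. The scenarios are computable in polynomial time, and their number is asymptotically optimal in the worst case.

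**Keywords** Adaptive optimization · Binary decision rules · Polynomial hierarchy · Hyperplane arrangements

**Mathematics Subject Classification** 90C15 · 90C17 · 90C60

## 1 Introduction

This paper studies how hard it is to compute the best binary decision rule for an adaptive optimization problem. The one-stage problem has the following data: matrices $B\in\mathbb R^{m\times q}$, $D\in\mathbb R^{q\times k}$ and $H\in\mathbb R^{m\times k}$, a random vector $\xi$ supported on a polytope $\Xi\subset\mathbb R^k$, and a map $G:\mathbb R^k\to\{0,1\}^g$ made of a constant and $g-1$ half-space indicators. The $q$ decisions take the form $y(\xi)=YG(\xi)$, and $Y$ is chosen to solve

$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big((D\xi)^\top YG(\xi)\big)\\
\text{subject to} & Y\in\mathbb Z^{q\times g},\\
& BYG(\xi)\le H\xi,\quad 0\le YG(\xi)\le e,\qquad \forall \xi\in\Xi .
\end{array}\tag{1.1}
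$$

The model is due to Bertsimas and Georghiou [2], who built on the liftings of Georghiou et al. [7]. Their Theorem 1 states that Problem (1.1) is NP-hard, and that it stays so for real $Y$. Their reduction starts from the complement of an NP-hard problem, so in many-one terms it concerns coNP-hardness. They also derive an exact mixed-integer reformulation by enumerating the vertices of all cells into which the hyperplanes cut $\Xi$. Its size can be exponential. They obtain an exact reformulation of polynomial size when $\Xi$ is a box and the hyperplanes are axis-parallel, and a conservative approximation otherwise.

Lifted rules have since been extended to endogenous uncertainty [6], and the outer approximations for piecewise affine liftings have been tightened [16]. An earlier alternative is to sample the constraints [1], which guarantees feasibility only in probability. We are not aware of an exact polynomial-size reformulation that allows arbitrary polytopes and hyperplanes, even for $q=1$.

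More is known about the complexity of neighbouring problems. Goerigk et al. [8] place fully adaptive problems with discrete recourse in the polynomial hierarchy, and Poss et al. [12] classify static, two-stage and $K$-adaptable problems. The closest results concern static problems with integer uncertainty. These are $\Sigma_2^p$-complete for integer decisions [3,12] and coNP-complete for continuous decisions [12]. They do not settle Problem (1.1), whose uncertainty is continuous and whose range constraints $0\le YG(\xi)\le e$ severely restrict $Y$. We exploit this restriction. Our contributions, summarized in Table 1, are the following.

1. We strengthen [2, Theorem 1] to a classification. Problem (1.1) is $\Sigma_2^p$-complete, it is NP-complete for constraints of bounded width, and its relaxation is coNP-complete. The first statement excludes a general polynomial-time reformulation as a mixed-integer linear problem unless the polynomial hierarchy collapses.
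2. For constraints of bounded width, we construct an exact reformulation of polynomial size. It applies to every polytope and every choice of hyperplanes, and it has no auxiliary variables. It imposes the original constraints at finitely many scenarios, whose number is asymptotically optimal in the worst case.
3. We extend the reformulation to random-recourse problems with sparse constraints and to multistage problems of bounded width.

**Table 1** Complexity of Problem (1.1) and of its relaxation

| Instances | $Y$ integer | $Y$ real |
|---|---|---|
| General, as stated in [2] | NP-hard | NP-hard |
| General, Theorem 1 below | $\Sigma_2^p$-complete | coNP-complete |
| Width at most a fixed $s\ge1$ | NP-complete | coNP-complete |
| One decision | NP-complete | coNP-complete |

The reformulation draws on several earlier ideas. Williams [18] checks that a combination $y$ of threshold functions is Boolean through the identity $y(y-1)=0$. Jansen and Pieterse [9] shorten an explicit list of low-degree constraints by keeping a linear basis. Varchenko and Gelfand [17] showed that the jump across a hyperplane of a polynomial in half-space indicators has lower degree. Their theory has been developed for open convex sets [5] and for cells of all dimensions [13], and Yagi and Yoshinaga [20] describe its binary functions of degree one for central arrangements. What we add is an algorithm that finds a spanning set of scenarios among the exponentially many cells of a polytope, boundary included, and its application to decision rules.

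Section 2 contains the results for fixed recourse. Sections 3 and 4 treat random recourse and multistage problems, and Sect. 5 concludes. The longer proofs are in the Appendix.

**Notation** The vector of ones is $e$, the indicator function is $\mathbf 1(\cdot)$, and $B_\mu^\top$ and $H_\mu^\top$ are the $\mu$th rows of $B$ and $H$. We write aff and relint for affine hull and relative interior. We set $\mathcal G=\{2,\dots,g\}$ and $N_s=\sum_{j=0}^s\binom{g-1}{j}$. All data are rational, and completeness refers to polynomial-time many-one reductions.

## 2 Fixed-recourse problems

This section fixes the model, states the classification and derives the reformulation.

### 2.1 Structure of the rules and width of the constraints

Following [2], the uncertainty set is non-empty, compact and given as

$$\Xi=\{\xi\in\mathbb R^k:\ \xi_1=1,\ W\xi+U\zeta\ge h\text{ for some }\zeta\},\tag{2.1}$$

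and the basis functions are

$$G_1(\xi)=1,\qquad G_i(\xi)=\mathbf 1(\ell_i(\xi)\ge0),\quad \ell_i(\xi)=\alpha_i^\top\xi-\beta_i,\quad i\in\mathcal G.\tag{2.2}$$

Problem (1.1) is Problem (2.6) of [2]. Its lifted forms (2.10) and (2.14) in that paper have the same feasible matrices and objective [2, Propositions 1 and 2], so our results apply to them as well.

The objective equals $\mathrm{Tr}(C^\top Y)$ with $C=D\,\mathbb E(\xi G(\xi)^\top)$. As in [2], the moments are computed beforehand, and we treat $C$ as input. Complexity statements refer to the question of whether some feasible $Y$ has $\mathrm{Tr}(C^\top Y)\le\tau$. The *relaxation* is the same problem with $Y\in\mathbb R^{q\times g}$.

We call an instance *regular* if $\Xi$ has dimension $k-1$, the hyperplanes are distinct and cut its relative interior, and every non-empty set obtained from $\Xi$ by imposing $\ell_i\ge0$ or $\ell_i\le0$ for each $i$ has dimension $k-1$. Such instances meet the non-degeneracy requirements of [2, Sect. 2.1]. All our lower bounds use regular instances. None of our upper bounds requires regularity.

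Fix a row $\mu$ and put $w_j=|B_{\mu j}|$. Let $\bar y_j=1-y_j$ if $B_{\mu j}<0$, and $\bar y_j=y_j$ otherwise. The row then reads

$$\sum_{j=1}^q w_j\bar y_j(\xi)\le\rho(\xi),\qquad \rho(\xi):=H_\mu^\top\xi+\sum_{j:\,B_{\mu j}<0}w_j.\tag{2.3}$$

A set $J\subseteq\{1,\dots,q\}$ is a *cover at* $\xi$ if $w(J):=\sum_{j\in J}w_j>\rho(\xi)$. The *width* of the row is the largest size of an inclusion-minimal cover at any $\xi\in\Xi$, or zero if there is no cover. The width of an instance is the largest width of its rows.

A row with at most $s$ non-zero coefficients has width at most $s$. So does a row $\sum_jy_j(\xi)\le s-1$ with any number of terms. Width places no limit on the dimension, or on the number of hyperplanes that a decision uses.

For fixed $s\ge1$, instances of width at most $s$ can be recognized in polynomial time. Order the weights so that $w_1\ge\dots\ge w_q$. The width of the row exceeds $s$ exactly when, for some $s$-element set $J$, the interval $\rho(\Xi)$ meets $[w(J),\,w(J)+\sum_{j>\max J}w_j)$. For necessity, take the first $s$ elements of a larger minimal cover. For sufficiency, append the indices after $\max J$ in order until a cover appears. This cover is minimal because its last element is the lightest.

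### 2.2 Complexity of computing the best rule

Our main result is the following.

**Theorem 1** *Let $\Xi$ and $G$ be given by (2.1) and (2.2).*

(i) *Problem (1.1) is $\Sigma_2^p$-complete. Feasibility is $\Sigma_2^p$-hard even if all numerators and denominators are polynomially bounded and $By(\xi)\le H\xi$ consists of one lower bound on each decision and one upper bound on their sum. This holds when $\Xi$ is the unit cube, and it also holds when the hyperplanes are axis-parallel and $\Xi$ is a parallelepiped.*

(ii) *For every fixed $s\ge1$, Problem (1.1) restricted to width at most $s$ is NP-complete.*

(iii) *The relaxation of Problem (1.1) is coNP-complete.*

*In (ii) and (iii), hardness holds for feasibility with $q=1$ and axis-parallel hyperplanes.*

*Proof* See the Appendix. □

With a fixed number of decisions, the width is bounded. The integer problem then lies in NP, whereas its relaxation does not unless NP = coNP. An exact description of the convex hull of the lifted uncertainty set, as used in [2], reformulates both problems at once. To obtain polynomial size, we will therefore have to use the integrality of $Y$.

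The construction for (i) also limits approximation.

**Corollary 1** *For feasible instances of Problem (1.1) with the uniform distribution on the unit cube, it is $\Sigma_2^p$-hard to distinguish optimal value $0$ from optimal value at least $1/8$.*

*Proof* See the Appendix. □

### 2.3 Scalable exact reformulation

Let $\phi_s(\xi)\in\{0,1\}^{N_s}$ list the products $\prod_{i\in I}G_i(\xi)$ over all $I\subseteq\mathcal G$ with $|I|\le s$. Since $G_i^2=G_i$, every polynomial of degree at most $s$ in $G(\xi)$ is a linear function of $\phi_s(\xi)$. This vector can take exponentially many values. The next proposition finds a spanning set without enumerating them.

**Proposition 1** *Let $K=\Xi$ or $K=\{\xi\in\Xi:a^\top\xi<b\}$. In time $(2g)^{O(s)}$ times a polynomial in the input size, one can compute a finite set $T\subseteq K$ of rational points of polynomial size with $\operatorname{span}\phi_s(T)=\operatorname{span}\phi_s(K)$.*

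*Proof* See the Appendix. □

Given finite sets $S_0,\dots,S_m\subseteq\Xi$, consider the integer linear problem

$$
\begin{array}{lll}
\text{minimize} & \mathrm{Tr}(C^\top Y)\\
\text{subject to} & Y\in\mathbb Z^{q\times g},\\
& 0\le YG(\xi)\le e, & \xi\in S_0,\\
& B_\mu^\top YG(\xi)\le H_\mu^\top\xi, & \xi\in S_\mu,\ \ \mu=1,\dots,m.
\end{array}\tag{2.4}
$$

**Theorem 2** *Suppose that Problem (1.1) has width at most $s$, where $s\ge1$. In time $(q+g)^{O(s)}$ times a polynomial in the input size, one can compute sets with*

$$|S_0|\le N_2,\qquad |S_\mu|\le N_s,\quad \mu=1,\dots,m,$$

*for which Problems (1.1) and (2.4) have the same feasible matrices.*

*Proof* We first treat the range constraints. By Proposition 1 and Gaussian elimination, we find $S_0\subseteq\Xi$ whose vectors $\phi_2(\xi)$ form a basis of $\operatorname{span}\phi_2(\Xi)$. Let $Y$ be integer with $0\le y(\xi)\le e$ on $S_0$. Each $y_j$ is then binary on $S_0$, so $y_j(y_j-1)$ vanishes there. This product is a linear function of $\phi_2(\xi)$, so it vanishes on all of $\Xi$. Hence $y$ is binary on $\Xi$.

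Now write row $\mu$ as (2.3). Let $b_1<\dots<b_R$ be the distinct values of $w(J)$ with $|J|\le s$, so that $R\le(q+1)^s$. The sets

$$K^r=\{\xi\in\Xi:\rho(\xi)<b_r\},\qquad r=1,\dots,R,$$

increase with $r$. Apply Proposition 1 to each in turn, extending the previous basis each time. This gives $T_1\subseteq\dots\subseteq T_R$ such that $T_r\subseteq K^r$ and the vectors $\phi_s(\xi)$, $\xi\in T_r$, form a basis of $\operatorname{span}\phi_s(K^r)$. Put $S_\mu=T_R$, which has at most $N_s$ points.

Suppose that $y$ is binary on $\Xi$ and violates the row at some $\xi^*\in\Xi$. Then $\{j:\bar y_j(\xi^*)=1\}$ is a cover at $\xi^*$. It contains a minimal cover $J$, and $|J|\le s$. Thus $w(J)=b_r$ for some $r$, and $\xi^*\in K^r$.

The product $\prod_{j\in J}\bar y_j$ is a linear function of $\phi_s$ and is non-zero at $\xi^*$. It is therefore non-zero at some $\xi\in T_r$. At that point,

$$\sum_jw_j\bar y_j(\xi)\ge w(J)=b_r>\rho(\xi),$$

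so the row is violated on $S_\mu$. Every matrix feasible in (2.4) is thus feasible in (1.1). The converse holds because all scenarios lie in $\Xi$. □

In particular, one can decide in polynomial time whether an integer combination of half-space indicators is binary on a polytope. The next example shows where integrality enters.

*Example 1* Let $\Xi=\{1\}\times[0,1]^3$ and $G_i(\xi)=\mathbf 1(\xi_i\ge1/2)$ for $i=2,3,4$. The seven vertices other than $e$ can serve as $S_0$, because their vectors $\phi_2$ form a triangular matrix with unit diagonal. The fractional rule $(G_2+G_3+G_4)/2$ lies in $[0,1]$ at these seven points, but equals $3/2$ at $e$.

For fixed $s$ and $g\to\infty$, we have $N_s=(1+o(1))\binom{g-1}{s}$. The scenario counts in Theorem 2 are thus asymptotically optimal, including the leading constant, by the following result.

**Proposition 2** *For $g>s\ge1$, there is a regular instance of width $s$ for which Problems (1.1) and (2.4) have the same feasible matrices only if $|S_1|\ge\binom{g-1}{s}$. For $g\ge3$, there is a regular instance that requires $|S_0|\ge\binom{g-1}{2}$.*

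*Proof* Let $G_i(\xi)=\mathbf 1(\xi_i\ge2/3)$ and

$$\Xi=\Big\{\xi\in\{1\}\times[0,1]^{g-1}:\sum_{i\in\mathcal G}\xi_i\le(2s+1)/3\Big\}.$$

The sets $\{i\in\mathcal G:G_i(\xi)=1\}$ that occur are exactly those with at most $s$ elements. Each occurs with slack in the last inequality, so the instance is regular.

Take $q=s$ and the single row $y_1+\dots+y_s\le s-1$. For $I=\{i_1,\dots,i_s\}\subseteq\mathcal G$, the binary rule $y_j=G_{i_j}$ violates the row precisely where $\{i\in\mathcal G:G_i(\xi)=1\}=I$. Hence $S_1$ needs a separate point for each $I$. For the second claim, use the set $\Xi$ with $s=2$, one decision and no rows, and argue in the same way with the rules $G_i+G_j$, $i\ne j$. □

## 3 Random-recourse problems

We now let the recourse coefficients depend on $\xi$, as in [2, Problem (3.3)]. The rows become

$$\xi^\top B^{(\mu)}YG(\xi)\le H_\mu^\top\xi,\qquad \forall\xi\in\Xi,\ \ \mu=1,\dots,m,\tag{3.1}$$

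with $B^{(\mu)}\in\mathbb R^{k\times q}$.

**Proposition 3** *Fix $s\ge1$, and suppose that each $B^{(\mu)}$ has at most $s$ non-zero columns. One can compute in polynomial time sets $S_\mu\subseteq\Xi$ with $|S_\mu|\le2^sN_s$ such that imposing row $\mu$ of (3.1) on $S_\mu$, and the range constraints on $S_0$, leaves the set of feasible integer matrices unchanged. The problem is NP-complete.*

*Proof* The set $S_0$ from Theorem 2 ensures that $y$ is binary. Let $J$ index the non-zero columns of $B^{(\mu)}$. For each $u\in\{0,1\}^q$ supported on $J$, put

$$K^u=\{\xi\in\Xi:H_\mu^\top\xi<\xi^\top B^{(\mu)}u\}.$$

By Proposition 1, choose points of $K^u$ that give a basis of $\operatorname{span}\phi_s(K^u)$. Let $S_\mu$ collect these points over all $u$.

If the row fails at $\xi^*$, let $u$ agree with $y(\xi^*)$ on $J$. Then $\xi^*\in K^u$, and

$$\prod_{j\in J:\,u_j=1}y_j\prod_{j\in J:\,u_j=0}(1-y_j)$$

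is non-zero at $\xi^*$. This product is linear in $\phi_s$, so it is non-zero at one of the chosen points of $K^u$. The row fails there too.

The reformulation is an integer linear problem of polynomial size, which gives membership in NP. Hardness follows from the case $q=1$ of Theorem 1(ii). □

## 4 Multistage and mixed-integer problems

In the multistage model [2, Problem (4.3)], a decision may use only the basis functions observed by its stage. After stacking the stages, this is Problem (1.1) with prescribed entries of $Y$ set to zero. Theorem 2 and Proposition 3 assert that two feasible sets are equal, so they remain valid when these equations are added. The membership proofs for Theorem 1 also allow such equations. Since the one-stage problem is a special case, the classification carries over.

One can also add real-valued linear rules $x(\xi)=X\xi$, with an objective linear in $(X,Y)$ and rows

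$$AX\xi+BYG(\xi)\le H\xi,\qquad\forall\xi\in\Xi.\tag{4.1}$$

**Proposition 4** *Fix $s\ge1$. If every row of $B$ has at most $s$ non-zero entries, the multistage problem with rows (4.1) is NP-complete. The matrix $A$ is unrestricted.*

*Proof* Hardness follows from Theorem 1(ii). For membership, note that (4.1) holds exactly when $AX\xi+BY\gamma\le H\xi$ for every $\gamma\in G(\Xi)$ and every vertex $\xi$ of the closure of $\{\xi\in\Xi:G(\xi)=\gamma\}$. These vertices have polynomial size. By Lemma 3 in the Appendix, a yes-instance has a solution $(X,Y)$ of polynomial size. To verify it, apply Theorem 2 with $H-AX$ in place of $H$. The width is at most $s$ for every $X$. □

## 5 Conclusions

The binary decision rule problem is $\Sigma_2^p$-complete, and its relaxation is coNP-complete. The exponential number of cells does not by itself take the integer problem outside NP. When the constraints have bounded width, polynomially many scenarios describe it exactly, whatever the polytope and the hyperplanes. One cardinality constraint of unbounded width, with an uncertain right-hand side, suffices to reach the second level of the hierarchy.

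Our reformulation complements the one in [2, Sect. 2.3], which allows arbitrary rows but is guaranteed to be exact only for boxes with axis-parallel hyperplanes. We have not tested it numerically. With real-valued rules, our scenarios depend on $X$, and we do not obtain a formulation as explicit as (2.4).

## 6 Appendix: Technical proofs

Lemmas 1 and 2 lead to Proposition 1. Lemmas 3 and 4 record two known facts, after which we prove Theorem 1 and Corollary 1.

Let $K$ be a non-empty convex set, and let $\sigma(\xi)=(\operatorname{sgn}\ell_i(\xi))_{i\in\mathcal G}$. A function on $\{-1,0,1\}^{\mathcal G}$ has *degree at most* $t$ if it is a sum of terms that each depend on at most $t$ coordinates. For sign vectors $X$ and $A$, the composition $X\circ A$ replaces each zero of $X$ by the corresponding entry of $A$.

For $I\subseteq\mathcal G$, put $K_I=\{\xi\in K:\ell_i(\xi)=0\text{ for all }i\in I\}$. A non-empty set $F=K_I$ is a *flat*. Let $Z(F)$ be the set of $i$ for which $\ell_i$ vanishes on all of $F$. A point of $F$ is *generic in* $F$ if no other $\ell_i$ vanishes at it. For $\xi,\eta\in F$ and small $\varepsilon>0$,

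$$\sigma\big(\xi\pm\varepsilon(\eta-\xi)\big)=\sigma(\xi)\circ(\pm\sigma(\eta)).\tag{6.1}$$

The point with the plus sign lies in $F$. The point with the minus sign lies in $F$ if $\xi\in\operatorname{relint}F$.

Equation (6.1) has two consequences. First, a generic sign vector of $F$ is obtained by starting from any point of $F$ and composing, for each $i\notin Z(F)$, with the sign vector of a point of $F$ where $\ell_i\ne0$. Second, a generic point can be moved into $\operatorname{relint}F$ without changing its sign vector.

For each $I$ with $K_I\ne\emptyset$, fix the sign vector $A_I$ of a generic point of $K_I$. Define $\mathcal S(I,0)=\{A_I\}$ and, for $t\ge1$,

$$\mathcal S(I,t)=\{A_I\}\cup\big\{X\circ(\pm A_I):\ i\notin Z(K_I),\ K_{I\cup\{i\}}\ne\emptyset,\ X\in\mathcal S(I\cup\{i\},t-1)\big\}.\tag{6.2}$$

By induction, $|\mathcal S(I,t)|\le(2g)^t$, and every member has zero set $Z(K_I)$. Any point of $K$ with such a sign vector is therefore generic in $K_I$.

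The first lemma is a constructive form of the jump argument of Varchenko and Gelfand [17].

**Lemma 1** *Let $F=K_I$ be a flat, and let $f$ have degree at most $t$. If $f$ vanishes on $\mathcal S(I,t)\cap\sigma(K)$, then $f(\sigma(\xi))=0$ for every $\xi$ generic in $F$.*

*Proof* We use induction on $t$, for all $I$ at once. We have $f(A_I)=0$, which settles $t=0$. Let $t\ge1$.

We first show that $f$ has no jumps. Suppose that $\ell_i$ takes both strict signs on $F$, and put $F'=K_{I\cup\{i\}}$. The zero set of $\ell_i$ meets $\operatorname{relint}F$. Hence $\operatorname{aff}F'$ is a hyperplane of $\operatorname{aff}F$, and $\operatorname{relint}F'\subseteq\operatorname{relint}F$. Let $E=Z(F')\setminus Z(F)$. On $\operatorname{aff}F$, each $\ell_j$ with $j\in E$ is a non-zero multiple of $\ell_i$.

For a sign vector $X$, let $X^\pm$ result from overwriting its coordinates in $E$ with those of $\pm A_I$, and set

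$$\Delta(X)=f(X^+)-f(X^-).$$

Terms of $f$ that involve no coordinate in $E$ cancel. Every other term involves at most $t-1$ coordinates outside $E$. Thus $\Delta$ has degree at most $t-1$.

Let $X\in\mathcal S(I\cup\{i\},t-1)\cap\sigma(K)$. It is the sign vector of a generic point of $F'$, which we may take in $\operatorname{relint}F'$. Then $X^\pm=X\circ(\pm A_I)$, and both vectors lie in $\mathcal S(I,t)\cap\sigma(K)$ by (6.1) and (6.2). So $\Delta(X)=0$. By induction, $\Delta$ vanishes at the sign vector of every generic point of $F'$.

Now let $\xi$ be generic in $F$, and take $\eta\in\operatorname{relint}F$ with $\sigma(\eta)=A_I$. For $j\notin Z(F)$, the zero set of $\ell_j$ in $\operatorname{aff}F$ is empty or is a hyperplane missing $\xi$ and $\eta$. Any non-empty intersection of two distinct such hyperplanes spans, together with $\xi$, a proper affine subspace of $\operatorname{aff}F$. Perturb $\eta$ within $\operatorname{relint}F$, keeping its sign vector, so that it avoids these finitely many subspaces.

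The segment from $\xi$ to $\eta$ now crosses the hyperplanes one at a time. At a crossing point $\pi$, some $\ell_i$ changes sign, and $\pi$ is generic in the corresponding flat $F'$. The sign vectors on the two sides are $\sigma(\pi)^+$ and $\sigma(\pi)^-$, on which $f$ agrees. Therefore $f(\sigma(\xi))=f(A_I)=0$. □

Robust feasibility concerns every point of $\Xi$, including points on several hyperplanes or on the boundary. The next lemma covers them. Its proof uses a decomposition by flats, in the spirit of Rhoades [13], and a perturbation towards a generic point, as in half-open decompositions [11]. Define

$$\mathcal S=\bigcup\{\mathcal S(I,s-|I|):\ |I|\le s,\ K_I\ne\emptyset\}.$$

**Lemma 2** *If $f$ has degree at most $s$ and vanishes on $\mathcal S\cap\sigma(K)$, then it vanishes on $\sigma(K)$.*

*Proof* List the distinct flats $K_I$ with $|I|\le s$ as $F_1,\dots,F_R$, each before its proper subsets. Thus $F_1=K$. Write $F_r=K_{I_r}$ with $|I_r|$ minimal, and put $t_r=s-|I_r|$. We show that for each $r=1,\dots,R+1$ there are functions $f_p$ of degree at most $t_p$ such that

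$$f(\sigma(\xi))=\sum_{p=r}^R\mathbf 1(\xi\in F_p)\,f_p(\sigma(\xi)),\qquad\forall\xi\in K.\tag{6.3}$$

For $r=1$, take $f_1=f$ and all other $f_p$ zero. The case $r=R+1$ is the lemma.

Assume (6.3) for some $r\le R$. If a generic point of $F_r$ lies in $F_p$, then $I_p\subseteq Z(F_r)$, so $F_r\subseteq F_p$ and $p\le r$. Hence $f$ and $f_r$ agree at generic points of $F_r$. It follows that $f_r$ vanishes on $\mathcal S(I_r,t_r)\cap\sigma(K)$ and, by Lemma 1, at all generic points of $F_r$.

Let $\xi\in F_r$, $X=\sigma(\xi)$ and $A=A_{I_r}$. By (6.1), $X\circ A$ is the sign vector of a generic point of $F_r$. Thus

$$f_r(X)=f_r(X)-f_r(X\circ A).$$

Consider a term $\psi$ of $f_r$ that depends on a coordinate set $Q$ with $|Q|\le t_r$. Process the indices $i\in Q\setminus Z(F_r)$ in a fixed order, replacing $X_i$ by $A_i$ whenever $X_i=0$. Step $i$ changes nothing unless $X_i=0$, and in that case the change in $\psi$ depends only on the other coordinates in $Q$. Telescoping gives

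$$\psi(X)-\psi(X\circ A)=\sum_{i\in Q\setminus Z(F_r)}\mathbf 1(X_i=0)\,\psi_i(X),$$

where $\psi_i$ depends on at most $t_r-1$ coordinates. The sum is empty if $t_r=0$.

For each index $i$ in this sum, $\mathbf 1(\xi\in F_r)\mathbf 1(\ell_i(\xi)=0)$ is the indicator of $K_{I_r\cup\{i\}}$. This set is empty or is a flat $F_p\subsetneq F_r$, in which case $p>r$ and $t_p\ge t_r-1$. Adding each $\psi_i$ to the corresponding $f_p$ yields (6.3) for $r+1$. □

*Proof of Proposition 1* A rational system of weak and strict linear inequalities can be solved in polynomial time, by maximizing a common slack of at most one in the strict inequalities. If $K$ is empty, take $T=\emptyset$.

Otherwise, for each of the $N_s\le g^s$ sets $I$ with $|I|\le s$, test whether $K_I$ is empty. For each $i$, search $K_I$ for a point with $\ell_i>0$ or $\ell_i<0$. This determines $Z(K_I)$ and, by composition, a choice of $A_I$. Recursion (6.2) then produces $\mathcal S$, which has at most $(2g^2)^s$ members.

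For each $X\in\mathcal S$, search for a point of $K$ with sign vector $X$, and let $T$ consist of the points found. Every system solved contains only input data, so these points have polynomial size.

A vector $c$ orthogonal to $\phi_s(T)$ defines the function $f(X)=\sum_{|I|\le s}c_I\prod_{i\in I}\mathbf 1(X_i\ge0)$. It has degree at most $s$ and vanishes on $\mathcal S\cap\sigma(K)$. By Lemma 2, $c$ is orthogonal to $\phi_s(K)$. The two spans are therefore equal. □

The proof of Theorem 1 uses two known results.

**Lemma 3** ([14, Sect. 17.1], [4, Sect. 4.8.2]) *Let a polyhedron in $\mathbb R^d$ be defined by finitely many rational inequalities, each of encoding length at most $L$. If it contains a point that is integer in prescribed coordinates, it contains such a point of size polynomial in $d$ and $L$, independently of the number of inequalities.*

**Lemma 4** ([15,19]) *The following problem is $\Sigma_2^p$-complete.*

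INSTANCE. *A 3-CNF formula $\varphi(x,z)$ with $p\ge1$ clauses in variables $x_1,\dots,x_n,z_1,\dots,z_r$.*

QUESTION. *Is there $x\in\{0,1\}^n$ such that $\varphi(x,z)$ is false for every $z\in\{0,1\}^r$?*

*Proof of Theorem 1* We prove the three membership claims and then give three reductions. The reductions use $D=0$ and $\tau=0$, so they do not depend on the distribution.

**Membership.** For $\gamma\in\{0,1\}^g$, linear programming decides whether $\{\xi\in\Xi:G(\xi)=\gamma\}$ is non-empty. If it is, its closure is obtained by making the strict inequalities weak. The infimum $\theta_\mu(\gamma)$ of $H_\mu^\top\xi$ over this set is thus computable in polynomial time. The constraints and the objective bound are equivalent to

$$\mathrm{Tr}(C^\top Y)\le\tau,\qquad 0\le Y\gamma\le e,\quad B_\mu^\top Y\gamma\le\theta_\mu(\gamma),\qquad\forall\gamma\in G(\Xi),\ \forall\mu.\tag{6.4}$$

By Lemma 3, an integer solution can be taken of polynomial size. For each pair $(Y,\gamma)$, the condition is checkable in polynomial time. The problem therefore lies in $\Sigma_2^p$. For fixed width, Theorem 2 checks all constraints in polynomial time, so the problem lies in NP.

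If (6.4) has no real solution, Helly's theorem gives an infeasible subsystem of at most $qg+1$ inequalities. A verifier can reconstruct this subsystem from the corresponding vectors $\gamma$ and row indices, and check it by linear programming. The relaxation therefore lies in coNP.

**Hardness in (i).** Take an instance of Lemma 4. Let $\mathcal G$ index its $2(n+r)$ literals and its $p$ clauses. The uncertain vector is $\xi=(1,v,t^+,t^-)$, with $v\in[0,1]^{n+r}$ and $t^\pm\in[0,1]^{\mathcal G}$.

For a literal $i$, let $\lambda_i(v)$ be the corresponding value $v_j$ or $1-v_j$. For a clause $i$, let $\lambda_i(v)$ be the sum of the values of its literals. Put $d_i=t_i^+-t_i^-$ and

$$G_i(\xi)=\mathbf 1\big(\lambda_i(v)+5d_i\ge7/8\big).$$

Since $0\le\lambda_i\le3$,

$$d_i>1/2\ \Rightarrow\ G_i=1,\qquad d_i<-1/2\ \Rightarrow\ G_i=0.\tag{6.5}$$

All $2^{g-1}$ patterns thus occur on full-dimensional sets, and the instance is regular. The maximum and minimum of a rule $c^\top G$ differ by $\sum_{i\in\mathcal G}|c_i|$. Hence the only binary rules with integer coefficients are $0$, $1$, $G_i$ and $1-G_i$ (compare [2, Proposition 6]).

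Partition $\mathcal G$ into groups $O_1,\dots,O_q$. The two literals of each variable $x_j$ form a group, and every other index forms a group by itself. Thus $q=n+2r+p$. Impose

$$y_j(\xi)\ge\tfrac12-\sum_{i\in O_j}(1-d_i),\qquad j=1,\dots,q,\tag{6.6}$$

$$\sum_{j=1}^qy_j(\xi)\le q-r-1+40(r+1)\sum_{i\in\mathcal G}t_i^+.\tag{6.7}$$

The right-hand side of (6.6) is at most $1/2$, and it is positive only if $d_i>1/2$ for all $i\in O_j$. So the rules $1$ and $G_i$, $i\in O_j$, satisfy (6.6). No other binary rule does. Indeed, $y_j$ must equal one whenever $d_i=1$ for all $i\in O_j$, and the indicators outside $O_j$ can still take any values there.

Replacing a rule $y_j=1$ by $G_i$ with $i\in O_j$ preserves (6.7). We may therefore assume that each decision selects one indicator from its group. These selections correspond to assignments $x$, where the selected literal of each $x_j$ is the true one. It remains to show that (6.7) fails somewhere exactly when $\varphi(x,\cdot)$ is satisfiable.

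If $\varphi(x,z)$ is true, take $v=(x,z)$ and $t^\pm=0$. Then $\sum_jy_j=n+r+p=q-r$, which violates (6.7).

Conversely, suppose that (6.7) fails at $\xi$. Since $\sum_jy_j\le q$, we have $\sum_it_i^+<1/40$. Thus $5d_i<1/8$ for all $i$, and $G_i(\xi)=1$ implies $\lambda_i(v)>3/4$. For each variable $z_j$, at least one of the two decisions of its literals is therefore zero. On the other hand, the violation gives $\sum_jy_j\ge q-r$. So exactly one decision is zero for each $z_j$, and all other decisions equal one.

Every variable now has exactly one literal of value above $3/4$. Declaring these literals true extends $x$ to an assignment $(x,z)$. False literals have value below $1/4$, while every clause has $\lambda_i(v)>3/4$. Every clause thus contains a true literal, and $\varphi(x,z)$ is true.

This proves hardness on the cube. Replacing each coordinate $t_i^-$ by $\lambda_i(v)+5d_i$ is an invertible affine change of variables. It makes the hyperplanes axis-parallel, maps the cube to a parallelepiped, and keeps all numbers polynomially bounded.

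**Hardness in (ii).** For a graph with vertex set $\mathcal G$, define

$$\Xi=\{\xi\in\{1\}\times[0,1]^{g-1}:\ \xi_i+\xi_j\le1\text{ for every edge }ij\},\qquad G_i(\xi)=\mathbf 1(\xi_i\ge2/3).\tag{6.8}$$

The sets $\{i\in\mathcal G:G_i(\xi)=1\}$ are exactly the stable sets of the graph. A stable set $I$ occurs at the point $\chi_I$ with coordinates one on $I$ and zero on $\mathcal G\setminus I$. It also occurs at the relative interior point with coordinates $0.7$ on $I$ and $0.1$ on $\mathcal G\setminus I$, so the instance is regular.

Take one decision $y=c_1+\sum_{i\in\mathcal G}c_iG_i$, so that the width is at most one. Impose

$$y(\xi)\le\tfrac32\sum_{i\in\mathcal G}\xi_i.\tag{6.9}$$

At $\chi_\emptyset$, this and $y\ge0$ force $c_1=0$. Conversely, (6.9) holds whenever $c_1=0$ and all $c_i\in[0,1]$.

Given a 3-CNF formula, use the graph from Karp's reduction to the clique problem [10]. Its vertices are the occurrences of literals. Two are adjacent if they lie in different clauses and are not complementary. For each clause $Q$, viewed as a stable set, impose

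$$y(\xi)\ge1-3\sum_{i\in Q}(1-\xi_i).\tag{6.10}$$

Let $c$ be integer and feasible. The range constraint at $\chi_{\{i\}}$ gives $c_i\in\{0,1\}$. At $\chi_{\{i,j\}}$, for non-adjacent $i$ and $j$, it shows that $\{i:c_i=1\}$ is a clique. By (6.10) at $\chi_Q$, this clique meets every clause. The formula is therefore satisfiable.

Conversely, a satisfying assignment gives a clique $I$ that meets every clause. The rule $\sum_{i\in I}G_i$ is binary and satisfies (6.9). The right-hand side of (6.10) is at most one, and it is positive only if $\xi_i>2/3$ for all $i\in Q$. In that case the rule equals one, so it is feasible.

**Hardness in (iii).** Take any graph and an integer $\kappa\ge1$. Use (6.8) and (6.9), allow real $c$, and impose

$$y(\xi)\ge(3\xi_i-2)/\kappa,\qquad i\in\mathcal G.$$

A feasible rule has $c_1=0$, and evaluation at $\chi_{\{i\}}$ gives $c_i\ge1/\kappa$. A stable set $I$ with more than $\kappa$ elements would then give $y(\chi_I)>1$. If there is no such set, the rule $\kappa^{-1}\sum_{i\in\mathcal G}G_i$ is feasible, because $G_i(\xi)\ge3\xi_i-2$. Feasibility is thus the complement of the NP-complete stable set problem [10]. □

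*Proof of Corollary 1* In the cube instance for Theorem 1(i), add a decision $y_{q+1}$, add $(r+1)y_{q+1}(\xi)$ to the right-hand side of (6.7), and minimize $\mathbb E(y_{q+1}(\xi))$. The cost coefficients $\mathbb E(G_i)$ are volumes of rational polytopes of dimension at most five, so they are rational and computable in polynomial time. Setting all decisions to one is feasible.

A solution with $y_{q+1}=0$ exists exactly when the original instance is feasible. Any other choice of $y_{q+1}$ is $1$, $G_i$ or $1-G_i$. The events $d_i>1/2$ and $d_i<-1/2$ each have probability $1/8$, so by (6.5) each of these choices costs at least $1/8$. □

## References

1. Bertsimas, D., Caramanis, C.: Adaptability via sampling. In: 46th IEEE Conference on Decision and Control, pp. 4717–4722 (2007)
2. Bertsimas, D., Georghiou, A.: Binary decision rules for multistage adaptive mixed-integer optimization. Math. Program. **167**, 395–433 (2018)
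3. Claus, M., Simmoteit, M.: A note on $\Sigma_2^p$-completeness of a robust binary linear program with binary uncertainty set. Oper. Res. Lett. **48**(5), 594–598 (2020)
4. Conforti, M., Cornuéjols, G., Zambelli, G.: Integer Programming. Springer, Cham (2014)
5. Dorpalen-Barry, G., Proudfoot, N., Wang, J.: Equivariant cohomology and conditional oriented matroids. Int. Math. Res. Not. (2024)
6. Feng, W., Feng, Y., Zhang, Q.: Multistage robust mixed-integer optimization under endogenous uncertainty. arXiv:2008.11633 (2020)
7. Georghiou, A., Wiesemann, W., Kuhn, D.: Generalized decision rule approximations for stochastic programming via liftings. Math. Program. **152**, 301–338 (2015)
8. Goerigk, M., Lendl, S., Wulf, L.: On the complexity of robust multi-stage problems with discrete recourse. Discrete Appl. Math. **343**, 355–370 (2024)
9. Jansen, B.M.P., Pieterse, A.: Optimal sparsification for some binary CSPs using low-degree polynomials. arXiv:1606.03233 (2016)
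10. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
11. Köppe, M., Verdoolaege, S.: Computing parametric rational generating functions with a primal Barvinok algorithm. Electron. J. Comb. **15**, R16 (2008)
12. Poss, M., Kurtz, J., Goerigk, M., Henke, D.: The complexity landscape of robust (integer) linear programming. arXiv:2608.21574 (2026)
13. Rhoades, B.: Big Varchenko–Gelfand rings and orbit harmonics. arXiv:2508.18602 (2025)
14. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
15. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3**(1), 1–22 (1976)
16. Thomä, S., Schiffer, M., Wiesemann, W.: A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. Oper. Res. (2026). doi:10.1287/opre.2024.1344
17. Varchenko, A.N., Gelfand, I.M.: Heaviside functions of a configuration of hyperplanes. Funct. Anal. Appl. **21**(4), 255–270 (1987)
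18. Williams, R.R.: Limits on representing Boolean functions by linear combinations of simple functions: thresholds, ReLUs, and low-degree polynomials. In: 33rd Computational Complexity Conference, Article 6 (2018)
19. Wrathall, C.: Complete sets and the polynomial-time hierarchy. Theor. Comput. Sci. **3**(1), 23–33 (1976)
20. Yagi, Y., Yoshinaga, M.: Reconstruction of oriented matroids from Varchenko–Gelfand algebras. arXiv:2509.19905 (2025)
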